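\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}

\title{Computational Hardness of L\'evy Adaptive B-Spline Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors and assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, how accurately the posterior mean of multivariate L\'evy adaptive B-spline regression (MLABS) can be computed in polynomial time over a class of sparse regression functions. The prior has fixed hyperparameters, any finite set of degrees, and positive weight on main effects. The design is uniform, the noise is Gaussian, and one predictor suffices. The truth is a fixed MLABS function plus $J_n=\lfloor n^\gamma\rfloor$ B-splines, for a small $\gamma>0$. No polynomial-time algorithm approximates the posterior mean, uniformly over these truths, with expected error below the statistical rate $(J_n/n)^{1/2}$ by more than a fixed power of $\log n$. An estimator that ignores the prior attains this rate up to logarithms. Approximate posterior sampling and approximation of the marginal likelihood are also hard. Without any complexity assumption, we exhibit truths for which every sampler that changes few terms per step has worst-case mixing time exponential in $n^\gamma\log n$. With one predictor, this happens along a subsequence of sample sizes for a Baire-generic truth in a range of Besov spaces.
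\end{abstract}

\section{Introduction}

Consider independent observations
\begin{equation}\label{eq:data}
Y_i=f_0(\mathbf x_i)+\varepsilon_i,\qquad
\mathbf x_i\sim U([0,1]^p),\quad \varepsilon_i\sim N(0,1),\qquad i=1,\ldots,n,
\end{equation}
with noise independent of the design. L\'evy adaptive regression (Wolpert, Clyde and Tu, 2011) estimates $f_0$ by a sum of a random number of elements of an overcomplete dictionary. The dictionary consists of B-splines in LABS (Park, Oh and Lee, 2023) and of their low-order tensor products in MLABS (Park, Lee and Oh, 2021). Every term carries its own knots, and the posterior is explored by reversible-jump MCMC (Green, 1995).

Park, Lee and Oh design collapsed moves and residual-guided proposals for this purpose, and they identify computational cost as a main limitation. We ask whether any choice of moves, or any other algorithm, can compute this posterior efficiently when the model is correct. Three lines of work bear on the question.

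\paragraph{Posterior contraction.}
Oh, Park and Lee (2026) prove nearly minimax contraction over Besov classes for LABS with hyperparameters depending on $n$. Such theorems describe the exact posterior and do not say whether it can be computed. For change-point priors with independent segments it can, by exact recursions (Fearnhead, 2006).

\paragraph{Mixing times.}
Polynomial mixing is known, under conditions on the design and the signal, for variable selection (Yang, Wainwright and Jordan, 2016) and for dyadic Bayesian CART (Kim and Ro\v ckov\'a, 2023). Ronen et al.\ (2022) and Tan et al.\ (2024) give lower bounds for particular tree samplers. Bandeira et al.\ (2023) construct nonlinear regression models in which local samplers meet free-energy barriers. These lower bounds leave room for a different algorithm.

\paragraph{Hardness of sparse approximation.}
Sparse approximation is NP-hard when the dictionary is part of the input (Natarajan, 1995; Davis, Mallat and Avellaneda, 1997). Zhang, Wainwright and Jordan (2014) derive statistical consequences for adversarial designs, and Tosh and Dasgupta (2019) reduce likelihood maximization to posterior sampling for worst-case data. Closest to our construction are the hardness results for writing an array exactly as a short sum of intervals or rectangles (Bansal, Coppersmith and Schieber, 2006; Karloff et al., 2011). In our problem the dictionary and prior are prescribed, the degree is arbitrary, and the design and noise are random. Only $f_0$ can be chosen.

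\bigskip
The source of the difficulty is that a B-spline of degree $k$ has $k+2$ knots, which may lie far apart. The data reveal the knots of $f_0$, but the posterior must also group them into as few terms as possible. For suitable $f_0$ the grouping solves a satisfiability problem, and it has a measurable effect on the posterior mean.

Our contributions are threefold. They concern a fixed prior that allows main effects, and truths with about $n^\gamma$ terms for small $\gamma$. First, we show that polynomial-time algorithms can track the posterior mean to the statistical rate and, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no further, up to logarithms. Second, we prove hardness of posterior sampling and of the marginal likelihood. Third, we prove an unconditional stretched-exponential lower bound on the worst-case mixing time of local samplers. With one predictor, it applies to generic Besov truths along a subsequence.

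Section~\ref{sec:background} recalls the facts we use, and Section~\ref{sec:model} specifies the model and the computational tasks. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope.

\section{Background}\label{sec:background}

\subsection{B-splines}

The B-spline of degree $c$ with knots $\xi_1<\cdots<\xi_{c+2}$ is, away from its knots,
\begin{equation}\label{eq:bspline}
B_c(x;\boldsymbol\xi)=(\xi_{c+2}-\xi_1)\sum_{i=1}^{c+2}\frac{(\xi_i-x)_+^c}{\prod_{l\ne i}(\xi_i-\xi_l)}.
\end{equation}
It takes values in $[0,1]$ and has average $1/(c+1)$ over its support. A function $\sum_{i=1}^{c+2}d_i(x-\xi_i)_+^c$ is a multiple of $B_c(x;\boldsymbol\xi)$ exactly when the polynomial $\sum_id_i(x-\xi_i)^c$ vanishes. See Schumaker (2007).

\subsection{Gap satisfiability}

Call a Boolean formula in conjunctive normal form \emph{sparse} if each clause has two or three distinct variables and each literal occurs at most twice. There is $\delta_0>0$ such that it is NP-hard to distinguish satisfiable sparse formulas from those in which every assignment violates at least a fraction $\delta_0$ of the clauses. We call the latter \emph{far from satisfiable}.

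This follows from the form of the PCP theorem in which each clause has three variables and each variable occurs five times (Arora et al., 1998; Feige, 1998). Give every occurrence its own copy of the variable and join the copies by a cycle of implications. A cycle that is not constant contains a violated clause, so the gap shrinks by at most a constant factor.

\section{Model and Posterior Computation}\label{sec:model}

\subsection{Model specification}

Write $|\cdot|$ for the Euclidean norm of values at the design points and $\|\cdot\|_n=n^{-1/2}|\cdot|$. Let $\hat s=\|Y-\bar Y\|_n$. MLABS models the standardized response $y=(Y-\bar Y)/\hat s$ as $N(f,\sigma^2I_n)$, where
\begin{equation}\label{eq:mlabs}
f(\mathbf x)=\sum_{j=1}^J\beta_j\prod_{l=1}^{K_j}B_{c_{jl}}(x_{\nu_{jl}};\boldsymbol\xi_{jl}).
\end{equation}
Under the prior $\Pi$,
\[
\sigma^2\sim\mathrm{IG}(r/2,rR/2),\qquad J\mid\bar J\sim\mathrm{Poi}(\bar J),\qquad
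\beta_j\mid\bar J\overset{\mathrm{iid}}\sim N(0,\tau^2/\bar J),
\]
and $\bar J$ has a gamma distribution. The orders $K_j$ have a fixed distribution. The predictors of a term are drawn without replacement using shared Dirichlet weights. The degrees are uniform on a finite set $S$, and we put $k=\max S$. Knot vectors are drawn independently from densities that may depend on the design.

We make the following assumptions throughout.
\begin{itemize}
\item[(A1)] The dimension $p$ and the hyperparameters are fixed, $r$ and $R$ are rational, and $\Pi(K_j=1)>0$.
\item[(A2)] The knots lie in a fixed bounded interval. For some $b_0>0$, with probability $1-O(n^{-10})$ over the design, every knot density is at least $b_0$ on the ordered vectors with entries in $[-b_0,1+b_0]$.
\end{itemize}
Both the even-degree and the odd-degree knot priors of Park, Lee and Oh satisfy (A2) when the observed range is expanded by a fixed ratio.

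Call $F$ \emph{admissible} if it is a constant plus a finite sum of the form \eqref{eq:mlabs}, with orders and degrees allowed by the prior, rational parameters, and knots in $(-b_0,1+b_0)$. For example, $F=0$ is admissible. Let $\cC_n(F,h)$ be the class of functions
\[
F(\mathbf x)+\sum_{j=1}^h\beta_jB_k(x_1;\boldsymbol\xi_j),\qquad \sum_j|\beta_j|\le1,
\]
where the knots of each $\boldsymbol\xi_j$ lie in $[0,1]$ and are at least $1/n$ apart.

\subsection{Computational tasks}

Integrating out $\sigma^2$ gives the likelihood and the marginal likelihood
\[
\ell(y,f)=c_n\,(rR+|y-f|^2)^{-(n+r)/2},\qquad m(y)=\int\ell(y,f)\,d\Pi,
\]
with an explicit constant $c_n$. The posterior mean on the original scale is $\bar f=\bar Y+\hat s\,\mathbb E(f\mid y)$, evaluated at the design points. Let $\Pi^\flat(\cdot\mid y)$ be the posterior law of $J$, the predictors, the degrees, and the knots rounded down to multiples of $2^{-\lceil\log_2n\rceil}$.

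An \emph{efficient algorithm} is a randomized algorithm that reads binary digits of the data and runs in time polynomial in $n$. It may depend on the prior and on the class of truths. Our reductions simulate \eqref{eq:data} to polynomially many digits, and we suppress the exponentially small rounding errors.

A Markov kernel is \emph{$b$-local} if it leaves the posterior invariant and adds, removes or alters at most $b$ basis functions. It may change all coefficients and global parameters, and its proposals may use the data in any way.

\section{Theoretical Results}\label{sec:theory}

There is a constant $\gamma_0>0$, depending only on $p$ and $k$, for which the results below hold. Assume (A1) and (A2), fix a rational $\gamma\in(0,\gamma_0]$ and an admissible $F$, and put
\[
J_n=\lfloor n^\gamma\rfloor,\qquad \cC_n=\cC_n(F,J_n).
\]
The hard regression functions are constructed in Appendix~\ref{app:construction}, and the proofs are in Appendix~\ref{app:proofs}.

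\subsection{Approximation of the posterior mean}

\begin{theorem}[Computable accuracy of the posterior mean]\label{thm:mean}
\leavevmode
\begin{itemize}
\item[(a)] If an efficient algorithm $\hat f$ satisfies
\[
\sup_{f_0\in\cC_n}\mathbb E\|\hat f-\bar f\|_n\le (J_n/n)^{1/2}(\log n)^{-(3k+4)}
\]
for all large $n$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.
\item[(b)] There is an efficient algorithm, which does not use the prior, with
\[
\sup_{f_0\in\cC_n}\mathbb E\|\hat f-\bar f\|_n=O\bigl((J_n/n)^{1/2}(\log n)^2\bigr).
\]
\end{itemize}
\end{theorem}

The algorithm in (b) is close to $\bar f$ only because both are close to $f_0$. By (a), no efficient method improves on it by a power of $n$.

\begin{remark}
The proof of (b) also shows that the average of $(\log n)^{6k+13}$ independent exact posterior draws would meet the accuracy in (a). In this sense a polynomial amount of computation cannot guarantee even a polylogarithmic effective sample size of that order.
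\end{remark}

\subsection{Sampling and the marginal likelihood}

\begin{theorem}[Hardness of sampling and of the marginal likelihood]\label{thm:sample}
Each of the following implies $\mathsf{NP}\subseteq\mathsf{BPP}$.
\begin{itemize}
\item[(a)] For some $\delta>0$ and all large $n$, the output law $\hat\Pi$ of an efficient algorithm, given the data, satisfies
$\sup_{f_0\in\cC_n}\mathbb E\,d_{\mathrm{TV}}\{\hat\Pi,\Pi^\flat(\cdot\mid y)\}\le1-\delta$.
\item[(b)] For all large $n$ and all $f_0\in\cC_n$, an efficient algorithm computes $\log m(y)$ within $\pm J_n$ with probability at least $2/3$.
\end{itemize}
\end{theorem}

Part (a) covers MCMC with any efficient initialization, tempering, and any variational approximation that can be fitted and sampled efficiently.

\subsection{Mixing of local samplers}

\begin{definition}
A set $\mathcal A$ of states is a \emph{$\delta$-trap} if $0<\Pi(\mathcal A\mid y)\le1/2$ and the following holds. Any sequence of $\delta n^\gamma$-local kernels, started from the posterior conditioned on $\mathcal A$, leaves $\mathcal A$ within $\exp(\delta n^\gamma\log n)$ steps with probability at most $\exp(-\delta n^\gamma\log n)$.
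\end{definition}

\begin{theorem}[Unconditional slow mixing]\label{thm:mix}
There are $\delta>0$, depending only on $p$ and $k$, and truths $f_{0,n}\in\cC_n$ under which a $\delta$-trap exists with probability tending to one. All states in the trap have $J\le n$.
\end{theorem}

While $J\le n$, one sweep of the MLABS sampler is a composition of $O(n)$ kernels that are $O(1)$-local. Its worst-case mixing time is therefore $\exp\{\Omega(n^\gamma\log n)\}$ sweeps, however the proposals are guided. Since $F$ is arbitrary, such truths are plentiful.

\begin{corollary}[Generic Besov functions]\label{cor:generic}
Let $p=1$, $1\le a,b<\infty$, and $(1/a-1/2)_+<s<k+1/a$. For every $f_0$ in a dense $G_\delta$ subset of $B^s_{a,b}([0,1])$, the probability that a $\delta$-trap exists tends to one along a subsequence of sample sizes.
\end{corollary}

\section{Discussion}\label{sec:discussion}

Giving each term its own knots makes the MLABS posterior hard to compute in a setting where estimation is easy. The obstruction is present with one predictor, a uniform design and a correctly specified likelihood. It affects the posterior mean of the function as well as its representation.

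The results have limits. The constant $\gamma_0$ is small and has not been optimized, so the theorems make no prediction at the sample sizes of published experiments. The added splines have amplitude $n^{-1/2+O(\gamma)}$: they are easily detected, but small. Theorem~\ref{thm:mix} concerns an unfavorable initial law, and the default initialization is covered only by the conditional Theorems~\ref{thm:mean} and~\ref{thm:sample}. Finally, none of the results says that the sampler predicts badly, since all states in our traps are close to the truth. Whether the sampler with a fixed prior always attains the statistical rate in polynomial time remains open.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{J. ACM} 45.
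\item Bandeira, A., Maillard, A., Nickl, R. and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. \emph{Phil. Trans. R. Soc. A} 381.
\item Bansal, N., Coppersmith, D. and Schieber, B. (2006). Minimizing setup and beam-on times in radiation therapy. \emph{APPROX}.
\item Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3.
\item Davis, G., Mallat, S. and Avellaneda, M. (1997). Adaptive greedy approximations. \emph{Constr. Approx.} 13.
\item DeVore, R. and Popov, V. (1988). Interpolation of Besov spaces. \emph{Trans. Amer. Math. Soc.} 305.
\item Fearnhead, P. (2006). Exact and efficient Bayesian inference for multiple changepoint problems. \emph{Stat. Comput.} 16.
\item Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45.
\item Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants. \emph{Statist. Sci.} 13.
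\item Ghosal, S., Ghosh, J. and van der Vaart, A. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28.
\item Green, P. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. \emph{Biometrika} 82.
\item Holyer, I. (1981). The NP-completeness of some edge-partition problems. \emph{SIAM J. Comput.} 10.
\item Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43.
\item Karloff, H., Korn, F., Makarychev, K. and Rabani, Y. (2011). On parsimonious explanations for 2-D tree- and linearly-ordered data. \emph{STACS}.
\item Kim, J. and Ro\v ckov\'a, V. (2023). On mixing rates for Bayesian CART. arXiv:2306.00126.
\item Natarajan, B. (1995). Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} 24.
\item Oh, J., Park, S. and Lee, J. (2026). Posterior contraction of L\'evy adaptive B-spline regression in Besov spaces. arXiv:2605.19610.
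\item Park, S., Lee, J. and Oh, J. (2021). Multivariate L\'evy adaptive B-spline regression. arXiv:2108.11863, revised version.
\item Park, S., Oh, H.-S. and Lee, J. (2023). L\'evy adaptive B-spline regression via overcomplete systems. \emph{Statist. Sinica} 33.
\item Ronen, O., Saarinen, T., Tan, Y. S., Duncan, J. and Yu, B. (2022). A mixing time lower bound for a simplified version of BART. arXiv:2210.09352.
\item Schumaker, L. (2007). \emph{Spline Functions: Basic Theory}. Cambridge University Press.
\item Schwartz, J. (1980). Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM} 27.
\item Tan, Y. S., Ronen, O., Saarinen, T. and Yu, B. (2024). On the computational efficiency of Bayesian additive regression trees: an asymptotic analysis. arXiv:2406.19958.
\item Tosh, C. and Dasgupta, S. (2019). The relative complexity of maximum likelihood estimation, MAP estimation, and sampling. \emph{COLT}.
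\item Wolpert, R., Clyde, M. and Tu, C. (2011). Stochastic expansions using continuous dictionaries: L\'evy adaptive regression kernels. \emph{Ann. Statist.} 39.
\item Yang, Y., Wainwright, M. and Jordan, M. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.} 44.
\item Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}.
\end{list}}

\appendix

\section{Construction of the Regression Functions}\label{app:construction}

\subsection{Notation}

The symbols $C,C_1,C_2,\ldots$ denote constants that depend only on $p$ and $k$. Constants hidden in $\lesssim$, $\asymp$, $O$ and $\Omega$ may also depend on $F$, $\gamma$ and the prior. Put
\[
L=\log n,\qquad q=\max(k+2,3),\qquad
\kappa=\frac{q-1}{q(k+1)},\qquad \kappa'=\frac1{q(q+1)(k+1)}.
\]
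Thus $\kappa q=1$ if $k\ge1$, and $\kappa q=2$ if $k=0$.

The integer $h$ always satisfies $n^\gamma\lesssim h\le n^\gamma$, and $n$ is large. By taking $\gamma_0$ small, we may assume that each of the finitely many powers $h^C$ below is smaller than any prescribed power of $n$.

\subsection{A tiling problem}

A \emph{line} in $\{0,\ldots,q-1\}^{N_0}$ is a set of $q$ points that agree in all coordinates but one. Two distinct lines share at most one point. The next construction glues gadgets along common tiles, in the spirit of Holyer (1981).

\begin{lemma}[Tiling by lines]\label{lem:tiling}
From a sparse formula with $M$ clauses one can construct in polynomial time a set $U\subset\{0,\ldots,q-1\}^{N_0}$ and a line $T_v\subset U$ for each variable $v$, with the following properties.
\begin{itemize}
\item[(i)] $M\le|U|\le CM$, and each point has at most $C$ nonzero coordinates.
\item[(ii)] Every satisfying assignment gives a partition of $U$ into lines, which contains $T_v$ exactly when $v$ is true.
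\item[(iii)] Suppose that a family of disjoint lines in $U$ misses $w$ points. Declare $v$ true when $T_v$ is in the family. This assignment violates at most $4w$ clauses.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Nodes.} Give each variable and each clause two \emph{label} coordinates of its own. Give it also \emph{inner} coordinates of its own: three for a three-literal clause and two otherwise. Its \emph{node} is the set of points whose two labels equal $1$, whose inner coordinates are arbitrary, and whose other coordinates are $0$.

Each occurrence of a literal receives a line, called a \emph{port}, in the node of its variable and another in the node of its clause. In inner coordinates the ports are
\[
\begin{array}{ll}
(*,0),\ (*,1)&\text{for the positive occurrences of a variable},\\
(0,*),\ (1,*)&\text{for its negative occurrences},\\
(*,0),\ (0,*)&\text{for a two-literal clause},\\
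(*,0,2),\ (2,*,0),\ (0,2,*)&\text{for a three-literal clause}.
\end{array}
\]
Set $T_v=(*,2)$. For any chosen port of a clause, the clause node has a partition into lines that contains all its other ports. In the three-literal case, the two other ports lie in different parallel planes, and each plane is tiled separately.

\emph{Wires.} Consider an occurrence of $v$ in a clause $D$. Start at the point $z_0$ of its variable port whose free coordinate is $0$, and end at the analogous point $z_s$ of its clause port. These points have disjoint supports. Pass through $z_0,\ldots,z_s$ by changing, one at a time, the coordinates $c_1,\ldots,c_s$ in which they differ. Change the two labels of $D$ first and the two labels of $v$ last. Let $c_0$ and $c_{s+1}$ be the directions of the two ports. The directions $c_0,\ldots,c_{s+1}$ are distinct.

For $0\le i\le s$, let $G_i$ be the plane through $z_i$ in directions $c_i,c_{i+1}$. These planes form the \emph{wire}. Let $G_{-1}$ and $G_{s+1}$ be the nodes of $v$ and $D$. Then:
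\begin{itemize}
\item $P_i=G_{i-1}\cap G_i$ is a line in direction $c_i$, which we also call a port;
\item $G_{i-1}\cap G_{i+1}=\{z_i\}\subset G_i$;
\item $G_i\cap G_j=\varnothing$ for $j\ge i+3$, because they disagree in a coordinate changed along the path.
\end{itemize}
A point of the wire outside the two nodes has a nonzero label of $v$, a nonzero label of $D$, and no other nonzero label. Hence different wires meet only inside nodes.

Let $U$ be the union of all nodes and planes, which we call \emph{gadgets}. Property (i) is clear, and the intersection pattern gives
\begin{equation}\label{eq:glue}
\mathbf 1_U=\sum_{\text{gadgets }G}\mathbf 1_G-\sum_{\text{ports }P}\mathbf 1_P.
\end{equation}

\emph{Proof of (ii).} Tile a true variable by the lines $(*,e)$ and a false one by the lines $(e,*)$. In each clause choose a true literal, and take a tiling that contains the other ports. On the wire of a chosen literal, tile $G_i$ parallel to $P_{i+1}$. On all other wires, tile $G_i$ parallel to $P_i$. Every port now occurs in some tiling. Delete one copy of each port. By \eqref{eq:glue}, the remaining lines partition $U$.

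\emph{Proof of (iii).} On a wire, choose $e_i\in\{1,2\}$ different from the $c_i$-coordinates of both $z_0$ and $z_s$, with $e_0=e_{s+1}=2$. The \emph{contact} of $P_i$ is its point with $c_i$-coordinate $e_i$. The \emph{center} of the plane $G_i$ has coordinates $e_i,e_{i+1}$ in its two directions. The center of a node has all inner coordinates equal to $2$.

We claim that a line of $U$ through a center lies in the corresponding gadget. Consider first a node. If a point of an adjacent wire has a nonzero coordinate in the direction of the node's port, its inner coordinates lie on that port, which misses the center. So the only point of $U$ with these inner coordinates all equal to $2$ is the center, and the claim follows.

Now consider the center of $G_i$ and a direction $c\notin\{c_i,c_{i+1}\}$. Move along this direction to a value in $\{1,2\}$ different from those of $z_0$ and $z_s$. The new point has nonzero labels of $v$ and $D$, so it could only belong to this wire. It differs from both $z_0$ and $z_s$ in three coordinates, whereas points of the wire do so in at most two. This proves the claim.

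Suppose that the centers of a clause, of its wires and of its variables are all covered. The line covering the clause center passes through the contact of some port $P_{s+1}$. The two lines through the center of $G_i$ pass through the contacts of $P_{i+1}$ and $P_i$, respectively. Disjointness forces the second choice, successively for $i=s,\ldots,0$. The line covering the variable center therefore avoids the contact of $P_0$. It is $(*,2)$ for a positive literal and $(2,*)$ for a negative one, so the clause is satisfied. Each uncovered center affects at most four clauses.
\end{proof}

\subsection{From lines to splines}

Let $V=U\times\{0,\ldots,q-1\}\times\{0,1\}$ and $h=|V|$. Write its points as $(a,j)$, where $a\in U$ and $j$ is one of $2q$ \emph{layers}. A line contained in $V$ is either \emph{long}, meaning a line of $U$ in one layer, or \emph{short}, meaning a line in the first added direction. The short lines partition $V$.

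Fix a closed interval $I_F\subset(0,1)$ that contains no $x_1$-knot of $F$.

\begin{lemma}[Realization by knots]\label{lem:realize}
In expected polynomial time one can find rationals $t_a,d_a,o_j,\lambda_j,\mu_j$ and $\rho\in[h^{-C},h^{-1}]$ with the following properties.
\begin{itemize}
\item[(i)] The \emph{sites} $t_a+o_j$ lie in the middle half of $I_F$ and are at least $\rho$ apart. Moreover $0\le o_j\lesssim\rho$, the intervals $[t_a,t_a+\max_jo_j]$ are disjoint, $|d_a|\asymp|\lambda_j|\asymp1$, and $|\mu_j|\lesssim1$.
\item[(ii)] For $W\subset V$ with $1\le|W|\le q$, the polynomial
\[
P_W(x)=\sum_{(a,j)\in W}d_a\lambda_j(x-t_a-o_j)^k
\]
vanishes if $W$ is a line. Otherwise it has a coefficient of modulus at least $h^{-C}$.
\item[(iii)] The function $\sum_j\mu_j(x-o_j)_+^k$ is a multiple of one B-spline and is $O(\rho^k)$. The sum of $\mu_j$ over any short line has modulus $\asymp1$.
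\end{itemize}
\end{lemma}

\begin{proof}
Let $B=h^{q+1}$. For each coordinate $c$ of $V$, put $\alpha_{c,0}=0$. For $1\le e<q$, draw $\alpha_{c,e}$ independently and uniformly from $\{2e+i/B:1\le i\le B\}$. Define
\[
w_{c,e}=\prod_{e'\ne e}(\alpha_{c,e}-\alpha_{c,e'})^{-1}.
\]
A point $z\in V$ receives the position $\sum_cs_c\alpha_{c,z_c}$ and the weight $\prod_cw_{c,z_c}/w_{c,0}$. Here $s_c=1$ for the coordinates of $U$, and the two added coordinates have $s_c=\rho_0$ and $s_c=2q\rho_0$, with $\rho_0=1/(100qB)$.

The positions are bounded, so a fixed affine map sends them into the middle half of $I_F$. Let $\rho$ be $\rho_0$ times its slope. Separating old and added coordinates gives the positions $t_a+o_j$ and the weights $d_a\lambda_j$. Before rescaling, the $t_a$ are multiples of $1/B$, and the $o_j$ lie in $[0,0.08/B]$ and are $\rho_0$ apart. Thus the assertions of (i) about these quantities hold once the $t_a$ are distinct.

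If $W$ is a line, then $P_W$ is a multiple of a divided difference of order $q-1>k$ of a polynomial of degree $k$, so it vanishes. Conversely, suppose that $P_W$ vanishes identically in the $\alpha$'s. We show that $W$ is a line. By translation invariance we may treat the $\alpha_{c,0}$ as indeterminates too, and we may drop the common factor $\prod_cw_{c,0}^{-1}$. Clearly $|W|\ge2$. Choose a coordinate $c$ that is not constant on $W$.

Let $k\ge1$, so that $q=k+2$. The residue of $P_W$ at $\alpha_{c,e}=\alpha_{c,e'}$ is a combination, with nonzero coefficients, of the $k$th powers belonging to points with $c$-coordinate $e$ or $e'$. Suppose that $e$ occurs in $W$ and $e'$ does not. Then we have at most $k+1$ powers with distinct positions. These are linearly independent, which is a contradiction. So each of the $q$ values occurs exactly once. Each residue then has two terms, whose positions must coincide. Hence the points agree outside coordinate $c$.

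Let $k=0$, so that $q=3$. Write $P_W=\sum_ew_{c,e}R_e$, where $R_e$ is free of $\alpha_{c,\cdot}$. The only linear relation among the three $w_{c,e}$ is that their sum vanishes, so $R_0=R_1=R_2$. Some value $e$ occurs exactly once, and then $R_e\ne0$. Hence all three values occur once. The three products $R_e$ are equal only if the points agree outside coordinate $c$.

We therefore need at most $Ch^q$ nonzero rational functions not to vanish: one coefficient of each $P_W$ with $W$ not a line, and the differences of the $t_a$. Each has bounded degree and involves boundedly many variables. By the Schwartz--Zippel lemma (Schwartz, 1980), all are nonzero with probability $1-O(1/h)$. This can be checked and the draw repeated. The nonzero values are rationals with denominators at most $h^C$, which gives (ii).

For (iii), choose one layer from the first short line and $k+1$ layers from the second. On these $k+2$ layers put $\mu_j=\rho^{k+1}/\prod_{j'\ne j}(o_j-o_{j'})$, and put $\mu_j=0$ elsewhere. The nonzero $\mu_j$ have modulus $\asymp1$ and sum to zero, and \eqref{eq:bspline} gives the first assertion.
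\end{proof}

For $u\in[0,1]$, the regression function will be $f_0=F+g_u$, where
\begin{equation}\label{eq:truth}
g_u(\mathbf x)=n^{-1/2}\sum_{(a,j)\in V}d_a(\Lambda\lambda_j+u\Theta\mu_j)(x_1-t_a-o_j)_+^k,
\qquad \Theta=L^{3k+4}\rho^{-k-1/2}.
\end{equation}
Here $\Lambda=h^{C_2}\ge\Theta$, and $C_2$ is fixed in the proof of Lemma~\ref{lem:frames}.

The part of \eqref{eq:truth} on a long line is a sum of $\kappa q$ B-splines, with coefficients $O(\Lambda/\sqrt n)$. The same holds for a short line when $u=0$. Thus $g_0$ is always a sum of $\kappa h$ B-splines, and so is $g_1$ if the formula is satisfiable. By Lemma~\ref{lem:realize}(iii), every $g_u$ is a sum of at most $\kappa h+|U|\le h$ B-splines. Hence $F+g_u\in\cC_n(F,h)$.

\section{Proofs of the Theoretical Results}\label{app:proofs}

\subsection{Likelihood bounds}

``With high probability'' means with probability $1-O(n^{-10})$. With high probability, the density bound in (A2) holds,
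\begin{equation}\label{eq:basic}
n/2\le|\varepsilon|^2\le2n,\qquad 1/2\le\hat s\lesssim1,\qquad|\bar Y|\lesssim1,
\end{equation}
and every axis-parallel box in $[0,1]^p$ of volume at least $n^{-1/2}$ contains between half and twice its expected number of design points. The last statement follows from Chernoff's bound on a fine grid of boxes. We work on this event, which we call $\mathcal E$.

Along the path \eqref{eq:truth}, with the same design and noise, $\mathcal E$ can be taken to hold for all $u$ at once. Indeed, $\hat s\sqrt n$ is at least the distance from $\varepsilon$ to the span of $1$, $F+g_0$ and $g_1-g_0$.

Put $f_*=(f_0-\bar Y)/\hat s$, so that $y-f_*=\varepsilon/\hat s$. For a set $\mathcal B$ of states define
\[
Z(\mathcal B)=\int_{\mathcal B}\frac{\ell(y,f)}{\ell(y,f_*)}\,d\Pi,
\qquad \cN=\{J\le hL^2,\ |f-f_*|^2\le hL^4\},
\]
and let $Z$ denote the integral over all states. The next lemma adapts the usual prior-mass argument (Ghosal, Ghosh and van der Vaart, 2000) to standardized responses.

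\begin{lemma}[Localization]\label{lem:likelihood}
For all data, $\mathbb E(|y-f|^2\mid y)\lesssim n$. Uniformly over $f_0\in\cC_n(F,h)$, each of the following holds with high probability.
\begin{itemize}
\item[(i)] $Z(\mathcal B)\lesssim n^{15}\Pi(\mathcal B)$, for any given set $\mathcal B$ that does not depend on the noise.
\item[(ii)] $Z(\cN^c)\le e^{-\Omega(hL^2)}$, and $\bigl||y-f|^2-|y-f_*|^2\bigr|\le2hL^4$ on $\cN$.
\item[(iii)] $\ell(y,f)/\ell(y,f_*)\ge e^{-h}$ whenever $J\le2h$ and $|f-f_*|\le1$.
\item[(iv)] $Z\ge n^{-Ch}$. Consequently $\Pi(\cN^c\mid y)\le e^{-\Omega(hL^2)}$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $m(y)\ge\Pi(J=0)\ell(y,0)$ and $|y|^2=n$. If $|y-f|^2\ge n$, then $\ell(y,f)/\ell(y,0)\le(rR+n)/(rR+|y-f|^2)$. This gives the moment bound.

(i) Let $\varphi$ be the standard normal density on $\mathbb R^n$. For fixed $(\mu,s)$, the function $Y\mapsto s^{-n}\ell((Y-\mu)/s,f)$ is a probability density. Therefore
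\[
\varphi(\varepsilon)^{-1}\int_{\mathcal B}s^{-n}\ell\bigl((Y-\mu)/s,f\bigr)\,d\Pi
\]
has mean $\Pi(\mathcal B)$ given the design. By Markov's inequality it is at most $n^{14}\Pi(\mathcal B)$, with high probability, on a grid of mesh $n^{-2}$ covering the range of $(\bar Y,\hat s)$ in \eqref{eq:basic}. The map $y\mapsto\log\ell(y,f)$ is $O(n)$-Lipschitz uniformly in $f$, so the bound extends to $(\bar Y,\hat s)$ up to a constant factor. Finally, restricting $\sigma$ to $1\le\hat s\sigma\le1+1/n$ shows that $\hat s^{-n}\ell(y,f_*)\gtrsim\varphi(\varepsilon)/n$.

(ii) and (iii). Each term of \eqref{eq:mlabs} is a sum of boundedly many polynomials times indicators of boxes. For a given $J$, the vectors $f-f_*$ therefore lie in a union of at most $n^{C(J+1)}$ subspaces of dimension at most $C(J+1)$, and these subspaces do not depend on the noise. A chi-square tail bound and a union bound give, for all states simultaneously,
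\[
|y-f|^2-|y-f_*|^2=|f-f_*|^2+O\bigl(\sqrt{(J+1)L}\;|f-f_*|\bigr).
\]
Since $|y-f_*|^2\asymp n$, this proves (iii) and the second part of (ii). It also shows that the likelihood ratio is at most $e^{-\Omega(hL^4)}$ on $\cN^c\cap\{J\le hL^2\}$. For $\{J>hL^2\}$, use (i) and the exponential tail of the negative binomial law of $J$.

(iv) On $[0,1]$, the constant $1$ is a sum of $k+1$ B-splines of degree $k$ with knots in $(-b_0,0)\cup(1,1+b_0)$. So $f_*$ has an expansion with $h+O(1)$ terms and bounded coefficients. Perturb its coefficients and knots by at most $n^{-k-15}$. With high probability no design coordinate is this close to a knot. Then \eqref{eq:bspline} gives $|f-f_*|\le1$.

Restrict to $\bar J\in[1,2]$ and to Dirichlet weights at least $1/(2p)$, an event of constant prior probability. By (A1) and (A2), the perturbed expansions have prior mass at least $n^{-Ch}$. Now apply (iii).
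\end{proof}

\subsection{Frames and the rank of a state}

From now on $f_0=F+g_u$. Let $\zeta$ be the largest power of two not exceeding $\rho h^{-2}$, and divide each axis into half-open intervals of length $\zeta$. Consider a state $\theta$ with $J\le hL^2$. An interval on the $\nu$th axis is \emph{free} if it contains no $x_\nu$-knot of $\theta$ or of $F$.

\begin{definition}
A \emph{frame} for $\theta$ consists of the following.
\begin{itemize}
\item For each site $t$, two \emph{windows}, one inside $(t-\rho/2,t)$ and one inside $(t,t+\rho/2)$. Each is a union of consecutive free intervals.
\item A product $Q\subset[0,1]^{p-1}$ of free intervals, with center $z$. If $p=1$, it is omitted and its volume $|Q|$ is taken to be $1$.
\end{itemize}
\end{definition}

Frames exist because there are only $O(hL^2)$ knots. The windows cut the real line into $2h+1$ \emph{cells}. Two are unbounded, and $h$ of the others, the \emph{site cells}, contain one site each.

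For a bounded cell $E$, the \emph{jump} $[f]_E$ is the polynomial piece of $f(\cdot,z)$ on the window to the right of $E$ minus the piece on the window to the left. We write $\|\cdot\|_*$ for the largest modulus of a coefficient of a polynomial.

A basis function of $\theta$ is \emph{linking} if it has an $x_1$-factor with knots in at least two cells and its other factors do not vanish at $z$. Basis functions that are not linking have no jumps. Join two cells when a linking basis function has $x_1$-knots in both. Let $\cT$ be the set of lines in $V$ whose site cells form a connected component of this graph. The lines in $\cT$ are disjoint.

If a linking basis function $b$ has an $x_1$-knot in a bounded cell $E$, then
\begin{equation}\label{eq:diag}
\|[b]_E\|_*\ge h^{-C_0}.
\end{equation}
To see this, let the $x_1$-factor have degree $c$. By \eqref{eq:bspline}, the coefficients of its jump are fixed nonzero multiples of the moments of orders $0,\ldots,c$ of the signed measure
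\[
(\xi_{c+2}-\xi_1)\sum_{\xi_i\in E}\frac{\delta_{\xi_i}}{\prod_{l\ne i}(\xi_i-\xi_l)}.
\]
Fix $\xi_{i_0}\in E$ and integrate $\prod_{\xi_i\in E,\,i\ne i_0}(x-\xi_i)$, a polynomial of degree at most $c$ with bounded coefficients. The result is $(\xi_{c+2}-\xi_1)/\prod_{\xi_l\notin E}(\xi_{i_0}-\xi_l)$, whose modulus is $\gtrsim1$. Each remaining factor of $b$ is evaluated inside its support, at distance at least $\zeta/2$ from its knots. It is therefore $\gtrsim\zeta^k$ by the B-spline recursion. This proves \eqref{eq:diag}.

\begin{definition}
A \emph{chain} is a sequence $(b_1,E_1),\ldots,(b_N,E_N)$ of basis functions of $\theta$ and bounded cells, possibly from different frames, such that $\|[b_l]_{E_l}\|_*\ge h^{-C_0}$ and $[b_i]_{E_l}=0$ for $i<l$. The \emph{rank} $\rk(\theta)$ is the greatest length of a chain.
\end{definition}

The rank does not depend on the coefficients, and it is at most $J$.

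\begin{lemma}[Structure of well-fitting states]\label{lem:frames}
On $\mathcal E$, the following hold for $u\in[0,1]$ and $\theta\in\cN$.
\begin{itemize}
\item[(i)] $\|[f]_E\|_*\le h^{C_3}/\sqrt n$ for every bounded cell of every frame.
\item[(ii)] $\rk(\theta)\ge\kappa h+\kappa'(h-q|\cT|)-2$ for every frame.
\item[(iii)] $\rk(\theta)\ge\kappa q|\cT\cup\cT'|$ if $\cT$ and $\cT'$ come from two frames for $\theta$.
\item[(iv)] If $u=1$, any two states in $\cN$ have a common frame in which each has $O(h/L)$ short lines in its family $\cT$. Its windows may be taken to be any longest windows that are free for both states.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For a window $I$, the function $\Delta=f-f_*$ is a polynomial of bounded degree on $I\times Q$. Its modulus is at least half its maximum on a sub-box of comparable volume, which contains $\gtrsim n|I||Q|$ design points. Writing $|\Delta|_{I\times Q}$ for the Euclidean norm over design points in $I\times Q$, we obtain
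\begin{equation}\label{eq:local}
\bigl\|\Delta(\cdot,z)|_I\bigr\|_*\lesssim|I|^{-k}(n|I||Q|)^{-1/2}|\Delta|_{I\times Q}.
\end{equation}
Hence $\|[\Delta]_E\|_*\le h^{C_1}/\sqrt n$, where $C_1$ does not depend on $\Lambda$. The jump of $f_*$ across the cell of the site $(a,j)$ is
\begin{equation}\label{eq:jump}
(\hat s\sqrt n)^{-1}d_a(\Lambda\lambda_j+u\Theta\mu_j)(x-t_a-o_j)^k,
\end{equation}
and its other jumps vanish. This gives (i).

(ii) Suppose that a component consists only of site cells, indexed by a set $W$ with $|W|\le q$. A B-spline vanishes on both sides of its support, so the jumps of $f$ over the component sum to zero. By \eqref{eq:jump},
\[
\Lambda\|P_W\|_*\lesssim\Theta+h^{C_1}.
\]
Choose $C_2$ so large that this contradicts the lower bound in Lemma~\ref{lem:realize}(ii). Then $W$ must be a line.

In any component, start from one cell. Repeatedly select a linking basis function that meets both a cell already reached and a new cell, and pair it with one of its new cells. Each step reaches at most $k+1$ new cells. A component with $w$ cells thus gives at least $(w-1)/(k+1)$ pairs.

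A line in $\cT$ gives at least $\kappa q$ pairs. Any other component with $v\ge1$ sites either has $v\ge q+1$ or contains a further cell. It gives at least
\[
\frac{qv}{(q+1)(k+1)}=(\kappa+\kappa')v
\]
pairs. Concatenate the sequences and discard the at most two pairs whose cell is unbounded. By \eqref{eq:diag}, the result is a chain.

(iii) List the pairs for the lines in $\cT$, followed by the pairs for $\cT'\setminus\cT$ in the second frame. Suppose that a basis function selected for $T\in\cT$ has a nonzero jump across a cell of $T'\in\cT'\setminus\cT$. Then it is linking in the second frame, and all its $x_1$-knots lie at distance less than $\rho/2$ from sites of $T'$. It also has knots this close to two sites of $T$. So $T$ and $T'$ share two points and are equal, which is a contradiction. The list is therefore a chain.

(iv) Take longest windows. Call $a\in U$ \emph{crowded} if more than $L^3$ of the $x_1$-knots of the two states lie within $\rho/2$ of its sites. There are $O(h/L)$ crowded points, and the windows of all other points have length $\gtrsim\rho/L^3$.

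The boxes $Q$ that are free for both states have total volume at least $1/2$. By averaging, one of them satisfies $|\Delta|^2_{[0,1]\times Q}\le4hL^4|Q|$ for both states.

Suppose that a short line at an uncrowded point belongs to $\cT$. The coefficients of $x^k$ in the jumps of $f$ along it sum to zero. By Lemma~\ref{lem:realize}, the corresponding sum for $f_*$ has modulus $\gtrsim\Theta/\sqrt n$. By \eqref{eq:local}, one of the windows of this line satisfies
\[
|\Delta|^2_{I\times Q}\gtrsim\Theta^2(\rho/L^3)^{2k+1}|Q|=L^5|Q|.
\]
The windows are disjoint, so there are $O(h/L)$ such lines.
\end{proof}

\begin{lemma}[Posterior cost of rank]\label{lem:cost}
For given $u\in\{0,1\}$, each of the following holds with high probability.
\begin{itemize}
\item[(i)] For a given integer $N\le h$, $Z(\cN\cap\{\rk\ge N\})\le n^{-N/2}h^{Ch}$.
\item[(ii)] Fix a partition of $V$ into lines, all of them long if $u=1$. There is a set $\mathcal U\subset\cN$ with $Z(\mathcal U)\ge n^{-\kappa h/2}h^{-Ch}$. Every state in $\mathcal U$ has rank at most $\kappa h+O(1)$, and in every frame its family $\cT$ is contained in the partition.
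\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\mathcal B$ be the set of states with $J\le hL^2$ and $\rk\ge N$ that satisfy the bound of Lemma~\ref{lem:frames}(i). It does not depend on the noise, and it contains $\cN\cap\{\rk\ge N\}$.

Condition on $\bar J$ and the basis functions, choose a chain of length $N$, and condition also on the coefficients outside the chain. For each $l$, choose a monomial whose coefficient in $[b_l]_{E_l}$ has modulus at least $h^{-C_0}$. The corresponding coefficients of $[f]_{E_l}$, $l\le N$, are an affine function of the $N$ remaining $\beta$'s. The matrix is triangular, with determinant at least $h^{-C_0N}$ in modulus. Each $\beta$ has density at most $\bar J^{1/2}/\tau$. Therefore
\[
\Pi(\mathcal B)\le\left(\frac{2h^{C_0+C_3}}{\tau\sqrt n}\right)^N\mathbb E\bar J^{N/2}\le n^{-N/2}h^{Ch}.
\]
Apply Lemma~\ref{lem:likelihood}(i), noting that $n^{O(1)}\le h^h$.

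(ii) The partition expresses $g_u/\hat s$ through $\kappa h$ B-splines with coefficients $O(\Lambda/\sqrt n)$. Perturb their knots by at most $h^{-C_4}$ and their coefficients by at most $h^{-C_4}/\sqrt n$. If $C_4$ is large, the change has Euclidean norm at most $1/2$. For $k\ge1$ this follows from \eqref{eq:bspline}. For $k=0$, moving the knots affects only $O(nh^{1-C_4})$ design points.

Treat the $O(1)$ terms of $(F-\bar Y)/\hat s$ as in Lemma~\ref{lem:likelihood}(iv). The resulting set $\mathcal U$ has prior mass at least $n^{-\kappa h/2}h^{-Ch}$, and Lemma~\ref{lem:likelihood}(iii) applies. The rank is at most $J=\kappa h+O(1)$. Only the terms from the partition have $x_1$-knots near the sites. Hence any line in $\cT$ shares two points with a line of the partition, and equals it.
\end{proof}

Fix $\eta\in(0,1/4)$, small in terms of $p$ and $k$ only. Then take $\gamma_0$ so small that the factors $h^{Ch}$ in Lemma~\ref{lem:cost} are at most $n^{\eta h/20}$. Write $Z_u$ for $Z$ under $f_0=F+g_u$.

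At $u=0$, the short lines partition $V$, and every state in $\cN$ has rank at least $\kappa h-2$. Lemmas~\ref{lem:likelihood}(ii) and~\ref{lem:cost} give, with high probability,
\begin{equation}\label{eq:Z0}
\bigl|\log Z_0+\kappa hL/2\bigr|\le\eta hL/16.
\end{equation}
At $u=1$, put $\cG=\cN\cap\{\rk\le(\kappa+\eta)h\}$. The same lemmas give
\begin{equation}\label{eq:Z1}
Z_1(\cG^c)\le n^{-\kappa h/2-7\eta h/16},\qquad
Z_1(\mathcal U)\ge n^{-\kappa h/2-\eta h/16}.
\end{equation}
The second bound applies to any given satisfying assignment, whose partition from Lemma~\ref{lem:tiling}(ii) is used in every layer. In that case $\mathcal U\subset\cG$.

Call a frame \emph{good} if the long lines in $\cT$ miss at most $2\eta h/\kappa'$ points of $V$. By Lemma~\ref{lem:frames}(ii) and (iv), any two states in $\cG$ have a common good frame. Apply Lemma~\ref{lem:tiling}(iii) to the first layer. A good frame then defines an assignment that violates at most $8\eta h/\kappa'$ clauses. For small $\eta$ this is less than $\delta_0M$. Hence
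\begin{equation}\label{eq:empty}
\cG=\varnothing\quad\text{if the formula is far from satisfiable.}
\end{equation}

\subsection{Proof of Theorem \ref{thm:mean}}

(a) Given a sparse formula, construct $V$ and \eqref{eq:truth}. Take the least $n$ with $J_n\ge h$. Then $J_n=h$, and $n$ is polynomial in the size of the formula. Draw one design and one noise vector, and let $y_u$ be the standardized response under $F+g_u$. By \eqref{eq:Z0}--\eqref{eq:empty}, with high probability
\begin{equation}\label{eq:gap}
\log Z_1-\log Z_0\quad
\begin{cases}
\ge-\eta hL/8&\text{if the formula is satisfiable},\\
\le-3\eta hL/8&\text{if it is far from satisfiable}.
\end{cases}
\end{equation}
We have $Z_u=m(y_u)/\ell(y_u,f_*)$, and the reduction knows $f_*$ at every $u$. It therefore suffices to compute $\log m(y_1)-\log m(y_0)$ with error $o(hL)$. We use path sampling (Gelman and Meng, 1998).

The derivative $\dot y_u$ is an orthogonal projection of $(g_1-g_0)/\hat s$. The difference $g_1-g_0$ consists of $|U|$ bumps with disjoint supports, of width $O(\rho)$ and height $O(\Theta\rho^k/\sqrt n)$. So on $\mathcal E$,
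\begin{equation}\label{eq:speed}
|\dot y_u|\lesssim\sqrt h\,L^{3k+4}.
\end{equation}
With $w(f)=(n+r)/(rR+|y_u-f|^2)$,
\[
D_u:=\frac{d}{du}\log m(y_u)=\mathbb E\bigl[w(f)\langle f-y_u,\dot y_u\rangle\bigm|y_u\bigr].
\]
Since $w(f)|f-y_u|\lesssim n$, differentiation under the integral is justified, and $|D_u|\le n^2$ on $\mathcal E$.

On $\cN$, Lemma~\ref{lem:likelihood}(ii) gives $|w(f)-w(f_*)|\lesssim hL^4/n$, while $|f-y_u|\lesssim\sqrt n$. The contribution of $\cN^c$ is negligible by Lemma~\ref{lem:likelihood}(iv) and the moment bound. Hence, for each $u$, with high probability
\[
D_u=w(f_*)\bigl\langle\mathbb E(f\mid y_u)-y_u,\dot y_u\bigr\rangle+o(1),\qquad w(f_*)\asymp1.
\]

Run the assumed algorithm on the data at parameter $u$. Define $\hat D_u$ by replacing $\mathbb E(f\mid y_u)$ with $(\hat f-\bar Y)/\hat s$ in the last display, dropping the $o(1)$ term, and truncating to $[-n^2,n^2]$. Because $F+g_u\in\cC_n$, the hypothesis gives $\mathbb E|\hat f-\bar f|\le\sqrt h\,L^{-(3k+4)}$. By \eqref{eq:speed},
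\[
\mathbb E\bigl[|\hat D_u-D_u|\mathbf 1_{\mathcal E}\bigr]\lesssim h\qquad\text{uniformly in }u.
\]
Average $\hat D_u$ over $n^5$ independent uniform values of $u$. On $\mathcal E$, the average differs from $\int_0^1D_u\,du$ by $O(h)$ in mean. Its error is therefore $o(hL)$ with probability tending to one. By \eqref{eq:gap}, this solves the NP-hard gap problem in randomized polynomial time.

(b) Apply Lemma~\ref{lem:likelihood} with $h=J_n$. With high probability, $\mathbb E(|f-f_*|^2\mid y)\lesssim J_nL^4$. On the exceptional event, the moment bound gives $\|\bar f-f_0\|_n\lesssim1+|\bar Y|+\hat s$, which has a bounded second moment. Hence
\[
\mathbb E\|\bar f-f_0\|_n\lesssim(J_n/n)^{1/2}L^2.
\]

The function $f_0-F$ is a piecewise polynomial in $x_1$ with $O(J_n)$ pieces. Fit such a function to $Y-F$ by least squares, with a penalty of $CL$ per piece. This takes polynomial time by dynamic programming. By the oracle inequality of Birg\'e and Massart (2001), its mean squared error in $\|\cdot\|_n$ is $O(J_nL/n)$. Add $F$ and use the triangle inequality. \qed

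\subsection{Proof of Theorem \ref{thm:sample}}

Choose $n$ as in the previous proof and take $u=1$.

(a) Given an output with $J\le hL^2$, choose longest free windows and try every free box $Q$. For each resulting frame, compute $\cT$ and its assignment. Accept if some assignment violates fewer than $\delta_0M$ clauses. This takes polynomial time. It uses only the grid intervals that contain the knots, and these are determined by the rounded knots because $\zeta\ge1/n$.

A formula far from satisfiable is never accepted. For a satisfiable formula, \eqref{eq:Z1} gives $\Pi(\cG\mid y)=1-o(1)$ with high probability. Every state in $\cG$ is accepted, by Lemma~\ref{lem:frames}(ii) and (iv). The output of the algorithm is thus accepted with probability at least $\delta-o(1)$, and independent repetition decides the gap problem.

(b) By \eqref{eq:Z1} and \eqref{eq:empty}, the values of $\log Z_1$ in the two cases are separated by a known interval of length $3\eta hL/8$. The assumed algorithm determines $\log Z_1$ within $\pm h$. \qed

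\subsection{Proof of Theorem \ref{thm:mix}}

Take a $3$-regular graph whose edge expansion is bounded below by an absolute constant (Hoory, Linial and Wigderson, 2006). For each edge $\{v,v'\}$, write the two clauses expressing $v=v'$. Make the formula sparse by cycles of implications, as in Section~\ref{sec:background}. Choose the size of the graph so that $n^\gamma/C\le h\le n^\gamma$, and let $f_{0,n}=F+g_1$.

The formula has at least $h/C$ variables and is satisfied by both constant assignments. An assignment that violates $w$ clauses has at most $w$ nonconstant cycles. By expansion, it differs from a constant assignment in at most $Cw$ variables. So the assignment of any good frame is within $C\eta h$ of one of the two constant assignments. For small $\eta$ this one is unique, and we call it the \emph{type} of the frame.

All good frames for a state $\theta\in\cG$ have the same type. Indeed, their families satisfy
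\[
q|\cT|,\ q|\cT'|\ge h-2\eta h/\kappa',\qquad q|\cT\cup\cT'|\le h+\eta h/\kappa,
\]
by Lemma~\ref{lem:frames}(iii). The families therefore differ in at most $C\eta h$ lines. Thus $\cG$ splits by type into two sets $\cG_+$ and $\cG_-$.

Now let two states in $\cG$ differ in at most $\eta h$ basis functions, and take a common good frame. A component that no changed basis function touches is a component for both states. The two families again differ in at most $C\eta h$ lines, so the states have the same type. Consequently an $\eta h$-local kernel cannot move directly between $\cG_+$ and $\cG_-$.

By Lemma~\ref{lem:cost}(ii), the sets $\mathcal U$ for the two constant assignments lie in $\cG_+$ and $\cG_-$, respectively. Let $\mathcal A$ be whichever of $\cG_\pm$ has the smaller posterior mass. By \eqref{eq:Z1}, with high probability
\[
0<\Pi(\mathcal A\mid y)\le\tfrac12,\qquad
\frac{\Pi(\cG^c\mid y)}{\Pi(\mathcal A\mid y)}\le n^{-3\eta h/8}.
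\]

Start from the posterior conditioned on $\mathcal A$. By invariance, the law at every step has density at most $1/\Pi(\mathcal A\mid y)$ with respect to the posterior. The first exit from $\mathcal A$ must land in $\cG^c$. The probability of an exit within $t$ steps is therefore at most $t\,n^{-3\eta h/8}$. Any $\delta>0$ with $2\delta n^\gamma\le3\eta h/8$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:generic}}

In the stated range of indices, $B^s_{a,b}([0,1])$ embeds continuously in $L^2$ and contains the dyadic splines of degree $k$ as a dense subspace (DeVore and Popov, 1988). Admissible functions are therefore dense. The functions $(x-t)_+^k$ have uniformly bounded Besov norms, so \eqref{eq:truth} gives
\[
\|f_{0,n}-F\|_{B^s_{a,b}}\lesssim h\Lambda/\sqrt n\to0.
\]

Let $\mathcal D_{F,n}$ be the measurable set of data on which the preceding proof produces a $\delta$-trap. Recall that $\delta$ and $\gamma_0$ do not depend on $F$. The set
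\[
O_i=\bigcup_{F\text{ admissible}}\ \bigcup_{n\ge i}\bigl\{f_0:\mathbb P_{f_0}(\mathcal D_{F,n})>1-1/i\bigr\}
\]
is dense by Theorem~\ref{thm:mix}. It is open because, for fixed $n$, the law of the data is continuous in total variation as a function of $f_0\in L^2$. By Baire's theorem, $\bigcap_iO_i$ is a dense $G_\delta$ set, and its elements have the required property. \qed

\end{document}
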